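# Much sparser random Pauli Hamiltonians are quantumly easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of $m$ random signed Pauli strings on $n$ qubits is one of the few noncommuting Hamiltonians whose low-energy states can provably be prepared efficiently. Chen, Dalzell, Berta, Brandão and Tropp showed that phase estimation on the maximally mixed state attains a $1-\epsilon$ fraction of the ground energy when $m$ is of order $n^5/\epsilon^4$.

We prove that $m=n\,\epsilon^{-1/2}\,\mathrm{polylog}(n/\epsilon)$ terms suffice for large $n$ and any $\epsilon\ge 2^{-n^{1/3}}$, with failure probability $2^{-n/4}$. A slightly weaker bound extends to $\epsilon\ge2^{-cn}$. The accuracy can thus be much finer than the scale $1/m$ on which the spectrum varies between instances. The main technical result is a moment bound, valid up to degree nearly $m$, for Chebyshev polynomials corrected by the free cumulants of the instance. The number of terms must still grow with $1/\epsilon$.

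## I. Introduction

How close to the ground state can the simplest quantum algorithm get? Phase estimation on the maximally mixed state returns a uniformly random eigenstate. It finds low energies efficiently when a nonnegligible fraction of the spectrum lies near the bottom, and a single outlying eigenvalue can spoil this property.

Chen, Dalzell, Berta, Brandão and Tropp [1] established the property for sums of $m$ random Pauli strings by comparing them with the Gaussian Unitary Ensemble (GUE). To reach relative accuracy $\epsilon$ on $n$ qubits, they take $m\sim n^5/\epsilon^4$. For a given Hamiltonian, this is an accuracy of order $n^{5/4}m^{-1/4}$, and they conjectured that far more is true.

Comparison with the GUE has a natural limit, since the fourth moment of the Hamiltonian already fluctuates by order $1/m$ [2]. This leads to our question.

> *Does phase estimation still succeed at accuracies finer than the fluctuations of the spectrum itself?*

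We show that it does. For $m=\mathrm{poly}(n)$, it succeeds down to $\epsilon=\tilde O(n^2/m^2)$.

After reviewing earlier results, we state our theorems (Section II) and outline the argument (Section III). Section IV presents the random matrix estimate behind them, and Section V describes what remains open. The proofs are in the appendices.

### A. Related results

- **Universality.** The proof in [1] uses a Lindeberg exchange. General comparisons with Gaussian and free models appear in [3, 4]. The Gibbs sampling analysis of [7] uses the parameters of [1]. We know of no published guarantee for this state preparation task with a dependence on $\epsilon$ better than $\epsilon^{-4}$.

- **Fock space bounds.** Recent operator methods [5, 6] give sharper norm estimates. For Gaussian coefficients, [5, Theorem 1.5] bounds the expected norm by $2+O(\sqrt{n\lambda/m})$, where $\lambda$ is the top eigenvalue of the matrix of commutation signs. With $\lambda$ of order $\sqrt m$, this calls for $m\gtrsim n^2/\epsilon^4$.

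- **Free cumulants.** The closest work is that of Ding, King and Schuster [2]. They show that low free cumulants describe the fluctuations of this model, and they obtain classical algorithms for times and inverse temperatures $o(n/\log n)$. We adopt their use of cumulants. To exclude one outlier among $2^n$ eigenvalues, however, we need polynomials of degree $n/\sqrt\epsilon$, well beyond the orders $O(n/\log n)$ covered by their expansion.

## II. Main results

The Pauli string ensemble is

$$
H=\frac1{\sqrt m}\sum_{i=1}^m r_i\sigma_i,
$$

where the $\sigma_i\in\{I,X,Y,Z\}^{\otimes n}$ and $r_i\in\{\pm1\}$ are independent and uniform. We write $\overline{\mathrm{Tr}}=2^{-n}\mathrm{Tr}$ and take logarithms in base two. The constants $c_1,\dots,c_4$ are absolute. So are $c$, $C$ and the constants in $\lesssim$, which may change between lines. Set

$$
\Lambda=c_2(\log m)^{18}\,m^{c_2\sqrt{(\log m)/n}},\qquad \epsilon_*=c_3\Big(\frac{\Lambda n}{m}\Big)^2 .
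$$

Whenever $\log m\lesssim n^{1/3}$, we have $\Lambda\lesssim(\log m)^{18}$.

**Theorem II.1 (Low-energy states with fewer terms).** *Suppose $2\le m\le2^{n/c_1}$ and $\epsilon_*\le1$. With probability at least $1-2^{-n/4}$, the following hold simultaneously for all $\epsilon\in[\epsilon_*,1]$.*

1. *At least a fraction $c_4\epsilon^{3/2}$ of the eigenvalues of $H$ are at most $(1-\epsilon)\lambda_{\min}(H)$.*
2. *Repeated phase estimation on the maximally mixed state, using $\mathrm{poly}(m,\epsilon^{-1})$ gates, prepares a state $\rho$ with*
$$\mathrm{Tr}[\rho H]\le(1-\epsilon)\lambda_{\min}(H).$$

The proof is in Appendix D. The theorem compares with [1] as follows.

- **Fewer terms.** For large $n$ and $\epsilon\ge2^{-n^{1/3}}$, we may take
$$m=\big\lceil Cn\,\epsilon^{-1/2}\log^{18}(n/\epsilon)\big\rceil .$$
The exponent of $n$ drops from $5$ to $1$, and that of $1/\epsilon$ from $4$ to $1/2$.

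- **Exponentially small error.** For each fixed $\tau>0$, the choice $m=\lceil(n/\sqrt\epsilon)^{1+\tau}\rceil$ works for large $n$ and all $\epsilon\ge2^{-n/C(\tau)}$.

- **Same model, smaller failure probability.** The ensemble, the algorithm and the overlap $\epsilon^{3/2}$ are unchanged. The failure probability improves from $\mathrm e^{-\Omega(n^{1/3})}$ to $2^{-n/4}$.

The proof also locates the ground energy to the same precision.

**Theorem II.2 (Location of the edge).** *Under the same assumptions and on the same event,*
$$
\Big|\lambda_{\min}(H)+\big(\overline{\mathrm{Tr}}\,H^6-5\,\overline{\mathrm{Tr}}\,H^4+7\big)\Big|\le\epsilon_* .
$$

For the semicircle law, the expression in parentheses equals $5-10+7=2$.

## III. Proof ideas

A Chebyshev polynomial of degree $k$ grows like $\mathrm e^{ck\sqrt\epsilon}$ at distance $\epsilon$ outside its interval. It therefore detects a single outlier once $k\gtrsim n/\sqrt\epsilon$. Our aim is to control such polynomials for $k$ almost as large as $m$. There are three obstacles.

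First, the edge is random. We build its fluctuations into the polynomials. When the corrected polynomials are expanded into words in the Pauli strings, the short closed subwords that move the edge cancel exactly.

Second, rare instances dominate high moments. For example, $10\sqrt m$ given strings are all diagonal with probability $2^{-10n\sqrt m}$, and this event matters at degrees well above $n\sqrt m$. It acts through words in which some letters occur very often. We condition on those letters and sum over them in operator norm. We average only over the remaining letters.

Third, in words much longer than $\sqrt m$, letters coincide by accident. We remove these coincidences and encode each word by a graph. Every remaining coincidence costs a factor $1/m$ and allows at most one additional long path in the graph, whose length has about $k$ possible values. The result is a geometric series with ratio about $\Lambda k/m$.

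## IV. A new moment bound for the Pauli string ensemble

Appendix A defines real random variables $\kappa_2=1,\kappa_4,\dots,\kappa_{14}$, which with high probability are the free cumulants of $H$. Define $z(u)$ and polynomials $W_k$ by

$$
z(u)=\frac1u+\sum_{j=2,4,\dots,14}\kappa_ju^{j-1},\qquad \sum_{k\ge0}W_k(\lambda)u^k=\frac1{u\,(z(u)-\lambda)}. \tag{1}
$$

If $\kappa_4=\dots=\kappa_{14}=0$, these are the Chebyshev polynomials of the second kind on $[-2,2]$. Put $K=m/\Lambda$.

**Theorem IV.1 (Moments of the corrected polynomials).** *Suppose $2\le m\le2^{n/c_1}$. There is an event $\mathcal G$ of probability at least $1-2^{-n/3}$ such that, for all $k\ge1$ and even $q\ge2$ with $6qk\le K$,*
$$
\mathbb E\Big[\big(\overline{\mathrm{Tr}}\,W_k(H)\big)^q\,\mathbf 1_{\mathcal G}\Big]\le6\Big(\frac{6q}K\Big)^{3q}.
$$

The proof is in Appendix C. We use $q=2$ to exclude outliers and $q=2n$ to count low-energy states.

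### A. Related work

Random corrections to the spectral edge were developed for sparse matrices with independent entries by Huang, Landon and Yau [8], and to higher order by Lee [9]. Those works use resolvents. Our counting follows the Chebyshev approach of Feldheim and Sodin [10], in which long paths are contracted to edges of a diagram. The $W_k$ are free Appell polynomials [11] with truncated cumulants.

The event $\mathcal A$ below is a variant of the loop-free condition in [2], and Lemma A.3 is a fixed-order version of their cumulant bound. Lemma B.1 combines online learning of quantum states [12, 13] with sample compression [14]. Related estimates with more powers of $n$ follow from Liu's work on Pauli measurements [15]. We also use the Cohn–Lempel formula [16], stated in Appendix C.

## V. Comments and open questions

**1. What can a classical computer do?** By Theorem II.2, the ground energy can be computed classically to accuracy $\epsilon_*$ in polynomial time, in keeping with [2]. The quantum algorithm supplies the state itself, to which the circuit lower bound of [1] still applies.

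**2. Can the quantifiers be exchanged?** It is conjectured in [1] that one polynomial $m$ serves every inverse-polynomial $\epsilon$. We do not prove this. Our series stops converging at degree about $m$, so accuracies below $n^2/m^2$ need a further idea.

---

The appendices treat words in the Pauli strings (A), partial sums and a counting lemma (B), the moment bound (C), and the spectral edge (D).

## Appendix A. Words and their weights

### 1. Averaging a word

Put $P_i=r_i\sigma_i$ and write $\sigma_i\propto X^{\alpha_i}Z^{\beta_i}$, with $\alpha_i,\beta_i\in\mathbb F_2^n$ independent and uniform. Besides the *ordinary* letters $i\in[m]$, we use *auxiliary* letters $Q_1,Q_2,\dots$, which stand for further independent random signed Pauli strings.

For a word $x$, let $P_x$ be the corresponding ordered product. A *factor* is a contiguous subword. The *parity vector* of a word lists its letter counts modulo two, and the word is *even* if this vector is zero.

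For even $x$, define a matrix $B(x)$ over $\mathbb F_2$ by $B_{ii}=0$ and

$$B_{ij}=\#\{s<t:\ x_s=i,\ x_t=j\}\bmod 2\qquad(i\ne j).$$

This matrix is symmetric. Deleting all occurrences of some letters passes to a principal submatrix. If a letter occurs exactly twice, its row is the parity vector of the factor between the two occurrences. Sorting the product gives

$$P_x=(-1)^{\sum_i\alpha_i\cdot\sum_jB_{ij}\beta_j}\,I. \tag{2}$$

For $S\subseteq[m]$, let $\mathcal R_S(x)$ be the span of the rows indexed by letters outside $S$. Let $R_S(x)$ be the rank of the principal submatrix on those letters. Call a vector *short* if it is nonzero and its support consists of at most $15$ letters, all ordinary.

Let $\mathcal A$ be the event that no nonempty set of at most $15$ of $\beta_1,\dots,\beta_m$ sums to zero. Then $\Pr(\mathcal A^c)\le m^{15}2^{-n}$.

**Lemma A.1.** *For even $x$, we have $\mathbb E\,\overline{\mathrm{Tr}}P_x=2^{-n\operatorname{rank}B(x)}$. Moreover, let $\mathcal E$ be an event determined by $(\sigma_i)_{i\in S}$. Then $\mathbb E[\overline{\mathrm{Tr}}P_x\,\mathbf 1_{\mathcal A\cap\mathcal E}]$ vanishes unless $x$ is even and $\mathcal R_S(x)$ contains no short vector. In that case its modulus is at most $2^{-nR_S(x)}$.*

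*Proof.* Averaging over the signs removes words that are not even. Averaging (2) over $\alpha_i$ for $i\notin S$ leaves, up to a sign, the indicator that $\sum_j\xi_j\beta_j=0$ for all $\xi\in\mathcal R_S(x)$. This event has probability $2^{-n\dim\mathcal R_S(x)}\le2^{-nR_S(x)}$. It is disjoint from $\mathcal A$ if some such $\xi$ is short. For $S=\emptyset$ there is no sign, which gives the first claim. ∎

### 2. Expanding the polynomials

A *loop* is a nonempty even word of length at most $14$. For any word $w$, put

$$\Gamma(w)=\sum_{\mathcal F}\prod_{f\in\mathcal F}(-\gamma(f)),$$

where $\mathcal F$ runs over families of disjoint factors of $w$ that are loops, including the empty family. The integers $\gamma(f)$ are defined recursively by requiring $\Gamma(f)=0$ for every loop $f$. For example, $\gamma(aa)=\gamma(abab)=1$ and $\gamma(aaaa)=-1$.

Both functions are invariant under reversal and under renaming letters, so $|\gamma|\le C$. Also, $\Gamma(w)$ depends only on which positions at distance at most $13$ carry equal letters.

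Define

$$\kappa_j=m^{-j/2}\sum_{f\in[m]^j\text{ even}}\gamma(f)\,\overline{\mathrm{Tr}}P_f .$$

At $\lambda=H$, the generating function (1) equals $\sum_l(uH-\sum_j\kappa_ju^j)^l$. Since $P_f$ is scalar for a loop, expanding gives

$$W_k(H)=m^{-k/2}\sum_{w\in[m]^k}\Gamma(w)P_w. \tag{3}$$

On $\mathcal A$, words of length at most $14$ are traceless unless they are even. Hence

$$\overline{\mathrm{Tr}}\,W_k(H)=0\qquad(1\le k\le14)\quad\text{on }\mathcal A. \tag{4}$$

These are the relations that define free cumulants.

**Lemma A.2 (Cancellation).** *Suppose the letter $a$ occurs exactly twice in $w=w'aw''aw'''$, and $w''$ is empty or a loop. Then $\Gamma(w)=0$. If $w$ is a loop other than $aa$, then also $\gamma(w)=0$.*

*Proof.* The case $w=aa$ holds by definition. Otherwise, induct on the length. A loop containing one $a$ contains both. By induction, the only proper factor of $w$ that contains an $a$ and can have $\gamma\ne0$ is $aa$.

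The sum over families of proper factors is therefore $\Gamma(w')\Gamma(w'')\Gamma(w''')=0$ if $w''$ is a loop. It is $\Gamma(w')(1-\gamma(aa))\Gamma(w''')=0$ if $w''$ is empty. This sum equals $\gamma(w)$ when $w$ is a loop, and $\Gamma(w)$ otherwise. ∎

**Lemma A.3.** *If $m\ge7n$, then on $\mathcal A$, outside an event of probability $6\cdot4^{-n}$, we have $|\kappa_j|\lesssim(n/m)^{j/4}$ for $j=4,6,\dots,14$.*

*Proof.* Take $q=2n$ and expand $\mathbb E[\kappa_j^q\mathbf 1_{\mathcal A}]$ over words $f_1\cdots f_q$ with every $\gamma(f_i)\neq0$. A letter occurring exactly twice lies in a single $f_i$. Its row is nonzero by Lemma A.2, hence short, and the term vanishes by Lemma A.1.

The remaining words use at most $jq/4$ letters. Since each $f_i$ is even, there are at most $\binom m{jq/4}(Cq)^{jq/2}$ of them. The moment is thus at most $(Cq/m)^{jq/4}$. Apply Markov's inequality. ∎

## Appendix B. Partial sums of random Pauli strings

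### 1. A uniform norm bound

**Lemma B.1.** *Let $\sigma_1,\dots,\sigma_b$ be independent uniform Pauli strings on $\nu$ qubits. Let $M\ge1$ satisfy $2Mb^2\le2^{\nu/2}$. There is a random set $D\subseteq[b]$ with*
$$\Pr(D\neq\emptyset)\le2b^22^{-\nu/2},\qquad\mathbb E\,M^{|D|}\le\mathrm e,$$
*such that, for all $S\subseteq[b]\setminus D$ and all complex $|\zeta_i|\le1$,*
$$\Big\|\sum_{i\in S}\zeta_i\sigma_i\Big\|\le16\sqrt{\nu|S|}. \tag{5}$$

*Proof.* For a set $U$ of size $s\ge1$, put $\mu=2\sqrt{\nu/s}$. Call $U$ *aligned* if there are a state $\rho$ and signs $\chi_i$ with $\chi_i\mathrm{Tr}[\rho\sigma_i]\ge2\mu$ for all $i\in U$. We first show that

$$\Pr(U\text{ is aligned})\le(s\,2^{-\nu/2})^s. \tag{6}$$

Suppose $U$ is aligned. Start with $A=0$ and write $\rho_A=\mathrm e^A/\mathrm{Tr}\,\mathrm e^A$. While some $i\in U$ has $\chi_i\mathrm{Tr}[\rho_A\sigma_i]\le\mu$, add $\mu\chi_i\sigma_i$ to $A$. By the Golden–Thompson inequality, each step multiplies $\mathrm{Tr}\,\mathrm e^A$ by at most $\cosh\mu+\mu\sinh\mu\le\mathrm e^{3\mu^2/2}$. After $j$ steps,

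$$\mathrm e^{2j\mu^2}\le\mathrm e^{\mathrm{Tr}[\rho A]}\le\mathrm{Tr}\,\mathrm e^A\le2^\nu\mathrm e^{3j\mu^2/2}.$$

So the process stops with $j\le s/2$, and then $|\mathrm{Tr}[\rho_A\sigma_i]|>\mu$ for all $i\in U$.

There are at most $(2s+1)^{s/2}$ lists of at most $s/2$ signed indices. For a fixed list, at least $s/2$ strings are not on it, and they are independent of $\rho_A$. Each has $\mathbb E\,\mathrm{Tr}[\rho_A\sigma_i]^2\le2^{-\nu}$ given $\rho_A$, so it exceeds $\mu$ in modulus with probability at most $s2^{-\nu}/4$. A union bound over the lists proves (6).

Let $D$ be the union of a maximal family of disjoint aligned sets. Summing (6) bounds $\Pr(D\ne\emptyset)$. Since disjoint sets are independent,

$$\mathbb E\,M^{|D|}\le\prod_U\big(1+M^{|U|}\Pr(U\text{ is aligned})\big)\le\exp\sum_{s\ge1}(Mb^22^{-\nu/2})^s\le\mathrm e.$$

A set $S$ disjoint from $D$ has no aligned subset. For any state $\rho$, the $s$-th largest of the numbers $|\mathrm{Tr}[\rho\sigma_i]|$, $i\in S$, is therefore at most $4\sqrt{\nu/s}$. Their sum is at most $8\sqrt{\nu|S|}$. Treating the real and imaginary parts of $\zeta$ separately gives (5). ∎

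### 2. Counting partitions of small rank

A partition of $[h]$ into blocks of even size defines an even word, with one letter per block. Its *rank* is the rank of $B$.

**Lemma B.2.** *Let $2\le h\le m$ and $L\ge1$. The number of partitions of $[h]$ into $b$ blocks of even size at most $2L$, with rank at most $R$, is at most*
$$m^{CLR}\,(C\log^2m)^h\,h^{h/2-b}.$$

*Proof.* Suppose first that all block sizes lie in $(d/2,d]$, so that $db\le2h$. Take $b$ random signed Pauli strings on $\nu=\lceil2\log(2m^{d+2})\rceil\lesssim d\log m$ qubits, and apply Lemma B.1 with $M=m^d$.

The sum of $P_x$ over words with prescribed letter counts is a coefficient of the polynomial $(\sum_i\zeta_iP_i)^h$. Use Cauchy's estimate with radius $1/m$ for $i\in D$ and radius $1$ otherwise. The coefficient has norm at most $m^{d|D|}(17\sqrt{\nu b})^h$.

There are at most $2^h$ vectors of counts. By Lemma A.1, the sum of $2^{-\nu\operatorname{rank}B(x)}$ over the words in question is at most $(Ch\log m)^{h/2}$. Each partition gives $b!$ words, so the number of partitions is at most

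$$m^{CdR}(Ch\log m)^{h/2}/b!\,.$$

In general, sort the blocks into $J\le2\log m$ such classes, with $d=2,4,8,\dots$ and $\sum d\le8L$. Assigning positions to classes costs $J^h$, and each class has rank at most $R$. Multiply the bounds for the classes and sum over their numbers of blocks $b_d$, using

$$\sum_{\sum b_d=b}\ \prod_d\frac1{b_d!}=\frac{J^b}{b!}\le J^{h/2}\,\mathrm e^hh^{-b}.$$

This gives the stated bound. ∎

## Appendix C. Proof of Theorem IV.1

Let $\mathcal B_S$ be the event that (5) holds for the set $S\subseteq[m]$, with $\nu=n$. It depends only on $(\sigma_i)_{i\in S}$. Put $\mathcal G=\mathcal A\cap\bigcap_S\mathcal B_S$. For large $c_1$, Lemma B.1 gives

$$\Pr(\mathcal G^c)\le m^{15}2^{-n}+2m^22^{-n/2}\le2^{-n/3}.$$

Set

$$\theta=\max\Big\{\frac1{\log m},\sqrt{\frac{\log m}n}\Big\},\qquad L=\Big\lfloor\frac{c_0\theta n}{\log m}\Big\rfloor,$$

where the small constant $c_0$ is chosen in Step VI. We have $\theta n/\log m\ge\max\{1/\theta,\sqrt{c_1}\}$. For large $c_1$, it follows that

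$$L\ge1,\qquad 1/L\lesssim\theta,\qquad1\le n/L\lesssim\log^2m. \tag{7}$$

**Step I: Isolating the frequent letters.** Expand $(\overline{\mathrm{Tr}}W_k(H))^q$ by (3) into tuples $(w_1,\dots,w_q)$. Let $Y_S$ collect the tuples in which $S$ is exactly the set of letters occurring more than $L$ times in total. Reversing the words shows that $Y_S$ is real. By Cauchy–Schwarz,

$$\mathbb E\big[(\overline{\mathrm{Tr}}W_k(H))^q\mathbf 1_{\mathcal G}\big]\le\sum_{S\subseteq[m]}\big(\mathbb E[Y_S^2\mathbf 1_{\mathcal A\cap\mathcal B_S}]\big)^{1/2}. \tag{8}$$

Fix $S$. The identity $\mathbb E_Q[QAQ]=(\overline{\mathrm{Tr}}A)I$ merges the $2q$ traces into one:

$$\mathbb E[Y_S^2\mathbf 1_{\mathcal A\cap\mathcal B_S}]=m^{-qk}\sum_x\hat\Gamma(x)\,\omega(x). \tag{9}$$

Here

$$x=Q_1w_1Q_1\cdots Q_{2q}w_{2q}Q_{2q},\qquad\hat\Gamma(x)=\prod_i\Gamma(w_i),\qquad\omega(x)=\mathbb E[\overline{\mathrm{Tr}}P_x\mathbf 1_{\mathcal A\cap\mathcal B_S}],$$

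and both halves of $x$ satisfy the condition defining $Y_S$. The length of $x$ is $p=2q(k+2)\le K$. Letters outside $S$ occur at most $2L$ times. The set $T$ of positions with letters in $S$ has size $t\ge2L|S|$.

**Step II: Summing over the frequent letters.** Put two words in the same *class* if they have the same $T$, agree outside $T$, and have the same equalities between positions of $T$ at distance at most $13$. Then $\hat\Gamma$ is constant on a class $\mathcal C$, and $R=R_S(x)$ is constant on its even words. Lemma A.1 gives

$$\Big|\sum_{x\in\mathcal C}\omega(x)\Big|\le|S|^t2^{-nR}. \tag{10}$$

We also claim that, on $\mathcal B_S$,

$$\Big\|\sum_{x\in\mathcal C}P_x\Big\|\le(Cn|S|)^{t/2}. \tag{11}$$

To see this, fix the counts of the letters of $S$ in each half, in at most $2^t$ ways. Enforce these counts by Fourier averaging, with one phase for each letter and each half. Write the indicator of each required inequality as one minus the indicator of an equality. This produces at most $2^{13t}$ terms.

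In each term, the equalities partition $T$, and each part receives an unrestricted letter of $S$. Summing over a singleton part produces a matrix $\sum_{i\in S}\zeta_iP_i$, of norm at most $16\sqrt{n|S|}$. A larger part has at least two positions and costs at most $|S|$ by the triangle inequality. This proves (11).

Take the geometric mean of (10) and (11), with weight $\theta$ on (10). Since $|S|\le m$ and $|S|\le t/(2L)$,

$$\Big|\sum_{x\in\mathcal C}\omega(x)\Big|\le2^{-\theta nR}\big(Cm^\theta nt/L\big)^{t/2}. \tag{12}$$

**Step III: The graph of a word.** Consider words $y=Q_1w_1Q_1\cdots Q_{2q}w_{2q}Q_{2q}$ with $|w_i|=k$, allowing new ordinary letters. Call $y$ *admissible* if it is even, $\hat\Gamma(y)\ne0$, and $\mathcal R_S(y)$ contains no short vector. By Lemma A.1, every class contributing to (9) contains an admissible word.

A letter is *paired* if it lies outside $S$ and occurs exactly twice. The positions of all other letters are *marks*. Write $y$ around a circle. The paired positions cut the circle into arcs, each containing only marks.

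Send the arc ending at a paired position to the arc starting at the other occurrence of that letter. The cycles of this permutation are the *vertices*. Each paired letter is an *edge*, joining the vertices on the two sides of either occurrence. The graph is connected, and the degree $d_v$ of a vertex is its number of arcs. The empty arcs between the factors $Q_iw_iQ_i$ form one vertex of degree $2q$, the *root*.

The Cohn–Lempel formula [16] concerns the product of a cyclic permutation with disjoint transpositions. It says that the number of cycles is one plus the nullity over $\mathbb F_2$ of the matrix recording which transpositions cross. Here that matrix is the submatrix of $B(y)$ on the paired letters, whose rank is at most $R=R_S(y)$. Hence

$$\#\text{edges}-\#\text{vertices}\le R-1. \tag{13}$$

An admissible word has three further properties.

*(a) At a vertex with at most $15$ marks, every letter occurs an even number of times among the marks.* Travel around the vertex and track the parity vector of the prefix of $y$. Passing a mark adds its letter. Jumping from just before a paired position to just after its partner adds the row of that letter. The total change is zero. The parity vector of the marks therefore lies in $\mathcal R_S(y)$, and it vanishes because it cannot be short.

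*(b) Every leaf has at least $16$ marks.* A leaf is a factor $awa$ with $a$ paired and $w$ made of marks. If $|w|\le15$, then $w$ is empty or a loop by (a). If $a=Q_i$, then $w=w_i$ is a loop and $\Gamma(w_i)=0$. Otherwise Lemma A.2 applies. Either way $\hat\Gamma(y)=0$, a contradiction.

*(c) We have $|\hat\Gamma(y)|\le C^{\#\mathrm{marks}}$.* Suppose a loop inside some $w_i$ contains a paired letter. The row of that letter is supported on at most $12$ ordinary letters, so it is zero. Lemma A.2 then gives $\Gamma(w_i)=0$. Thus every such loop consists of marks, and the bound follows from the definition of $\Gamma$.

**Step IV: Removing accidental coincidences.** By (a), a vertex with exactly two marks has the same letter $a$ at both. Call the vertex *special* if $a\notin S$. Suppose that neither mark of a special vertex is within distance $13$ of a third occurrence of $a$. Give these two marks a new letter $a'$, producing a word $y'$.

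We claim that $y'$ is admissible and has the same $\hat\Gamma$ and $R_S$. It is even, and the equalities at distance at most $13$ are unchanged, so $\hat\Gamma$ is unchanged.

Travel around the old vertex from one mark to the other, as in (a). No other mark is passed. So the row of $a'$ in $B(y')$ is a sum of rows of previously paired letters. Hence $B(y')$ has a null vector $\xi$, supported outside $S$, with $\xi_{a'}=1$ and $\xi_a=0$.

Let $\pi$ be the linear map that merges coordinates $a$ and $a'$ by adding them. Then $B(y)=\pi B(y')\pi^{\mathsf T}$. Every vector supported outside $S$ equals $\pi^{\mathsf T}\xi'$ or $\pi^{\mathsf T}\xi'+\xi$ for some $\xi'$ supported outside $S$. It follows that

$$R_S(y')=R_S(y),\qquad\pi\,\mathcal R_S(y')=\mathcal R_S(y).$$

The only nonzero vector killed by $\pi$ is $e_a+e_{a'}$. It is not orthogonal to $\xi$, so it is not in $\mathcal R_S(y')$. A short vector in $\mathcal R_S(y')$ would therefore map to a short vector in $\mathcal R_S(y)$. This proves the claim.

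From each contributing class, choose an admissible word and repeat this operation for as long as possible. Each step reduces the number of marks. Let $y$ be the final word. Every special vertex of $y$ has a mark within $13$ positions of a mark at another vertex. The two vertices are then at graph distance at most $12$.

**Step V: Counting paths.** Define $\Delta$ by letting $p/2-\Delta$ be the number of distinct letters of $y$ outside $S$. Give cost $1/2$ to each mark in $T$ and cost $1/4$ to every other mark. A marked letter outside $S$ occurs $d\ge4$ times, and $d/2-1\ge d/4$. So the total cost is at most $\Delta$. In particular,

$$\#\text{marks}\le4\Delta,\qquad\Delta\ge t/2\ge L|S|. \tag{14}$$

Call a vertex *plain* if it has degree two and no marks. The edges split into maximal paths whose interior vertices are plain. Let $\ell$ be the number of these paths, $n_1$ the number of leaves, and $n_2$ the number of special vertices.

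By (13), $\sum_v(d_v-2)\le2R-2$. The root contributes $2q-2$, so $n_1\ge2q-2R$.

Suppressing the plain vertices preserves the left side of (13), and the remaining degrees sum to $2\ell$. Therefore

$$\ell\le3(R-1)+\sum_{v\text{ not plain}}(3-d_v).$$

By (a) and (b), the summand is

- $3-2q$ at the root;
- at most $\mathrm{cost}(v)-2$ at a leaf;
- at most $\mathrm{cost}(v)+\tfrac12$ at a special vertex;
- at most $\mathrm{cost}(v)$ elsewhere, since any other marked vertex has cost at least $1$.

Consequently,

$$\ell\le\Delta+3R-2q-2n_1+\frac{n_2}2\le\Delta+7R-6q+\frac{n_2}2.$$

By Step IV, each special vertex is an endpoint of a path with at most $12$ edges. There are at least $n_2/2$ such paths. Calling the other paths *long*, we obtain

$$\#\text{long paths}\le\Delta+7R-6q. \tag{15}$$

A path with edges $a_1,\dots,a_j$ appears in $y$ as the two factors $a_1\cdots a_j$ and $a_j\cdots a_1$. Keeping only one letter from each path gives a shorter word, the *core*. Since $n_2\le2\Delta$, its length satisfies

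$$h=\#\text{marks}+2\ell\le8\Delta+14R. \tag{16}$$

**Step VI: Summation.** Fix $h,t,\Delta,R$, and note that $t\le h\le K\le m$. A class with these parameters is determined by four pieces of data.

1. *The positions of the letters of $S$ in the core, and the partition of its other positions into equal letters.* This partition has $h-t$ positions, $h/2-\Delta$ blocks and rank at most $R$. By Lemma B.2, the number of choices is at most
$$2^h\,m^{CLR}(C\log^2m)^h\,h^{\Delta-t/2}.$$

2. *The lengths of the paths.* Specifying which paths are long, and the lengths of the others, costs $13^\ell$. The lengths of $j$ long paths cost at most $\binom pj\le\mathrm e^h(K/h)^j$. By (15) and $h^{6q}\le(6q)^{6q}\mathrm e^h$, the total is at most
$$C^h\,(K/h)^\Delta\,m^{7R}\,(6q/K)^{6q}.$$

3. *The original label in $[m]$ of each ordinary letter of $y$ outside $S$.* There are $p/2-\Delta-2q=qk-\Delta$ such letters, giving at most $m^{qk-\Delta}$ choices.

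4. *The equalities between nearby positions of $T$.* There are at most $2^{13t}$ choices.

Multiply these counts by the prefactor $m^{-qk}$ in (9), by the bound in (c), and by (12). Using $t\le h$ in (12), the powers of $h$ cancel. Now apply (16) and $t/2\le\Delta$, and sum over $t\le h\le8\Delta+14R$. With (14), this gives

$$
\mathbb E[Y_S^2\mathbf 1_{\mathcal A\cap\mathcal B_S}]\le\Big(\frac{6q}K\Big)^{6q}\sum_{R\ge0}\big(m^{CL}2^{-\theta n}\big)^R\sum_{\Delta\ge L|S|}\Big(C(\log m)^{16}\,m^\theta\,\frac nL\,\frac Km\Big)^\Delta .
$$

The constants here do not depend on $c_0$. Choose $c_0$ so that the first ratio is at most $2^{-\theta n/2}\le1/2$. By (7) and $K=m/\Lambda$, the second ratio is at most $\frac12m^{-2/L}$ when $c_2$ is large. The right side is then at most $4m^{-2|S|}(6q/K)^{6q}$.

Substitute this into (8). Since $\sum_S2m^{-|S|}=2(1+1/m)^m\le6$, the theorem follows. ∎

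## Appendix D. The spectral edge and phase estimation

Put $\eta=n/K$, so that $\epsilon_*=c_3\eta^2$. Since $\epsilon_*\le1$, taking $c_3$ large makes $\eta$ as small a constant as we need.

Apply Markov's inequality to Theorem IV.1 with $q=2$ and $q=2n$, and use Lemma A.3. With probability at least $1-2^{-n/4}$, the event $\mathcal A$ holds, $|\kappa_j|\lesssim\eta^{j/4}$ for $j\ge4$, and

$$
|\overline{\mathrm{Tr}}W_k(H)|\le
\begin{cases}2^n,&1\le k\le K/12,\\ 2(12\eta)^3,&1\le k\le1/(12\eta).\end{cases} \tag{17}
$$

The rest of the argument is deterministic. Because $W_k(-\lambda)=(-1)^kW_k(\lambda)$, it applies equally to $H$ and $-H$.

### 1. Expanding a test polynomial

Let $E=z(1)=2+\kappa_4+\dots+\kappa_{14}$. For a polynomial $F$, Cauchy's formula and (1) give

$$F(2\lambda/E)=\sum_{k=0}^{\deg F}a_kW_k(\lambda),\qquad a_k=-\frac1{2\pi\mathrm i}\oint F\big(2z(u)/E\big)\,z'(u)\,u^{k+1}\,du. \tag{18}$$

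The contour is initially a small circle. The integrand is a Laurent polynomial, so we may take $u=\mathrm e^{\mathrm i\varphi}$ with $|\varphi|\le\pi$. On this circle,

$$2z(u)/E=2\cos\psi\quad\text{for some complex }\psi\text{ with }|\psi-\varphi|\lesssim\eta. \tag{19}$$

To verify (19), note that $2z(u)/E-u-u^{-1}$ has coefficients $O(\eta)$ and vanishes at $u=\pm1$. Let $v$ solve $v+v^{-1}=2z(u)/E$, chosen so that $|u-v|\le|u-v^{-1}|$. Both roots are bounded, and

$$|u-v|\,|u-v^{-1}|\lesssim\eta\,|u-u^{-1}|\le\eta\big(|u-v^{-1}|+|v^{-1}-u^{-1}|\big)\lesssim\eta\,|u-v^{-1}|.$$

Thus $|u-v|\lesssim\eta$, and we write $v=\mathrm e^{\mathrm i\psi}$.

### 2. No outliers

Take $F(2\cos\psi)=\cos^2(d\psi)$ with $d=\lfloor K/24\rfloor$. By (19), $|a_k|\lesssim\mathrm e^{C\eta d}\le\mathrm e^{Cn}$. Then (17) gives $\mathrm{Tr}\,F(2H/E)\le\mathrm e^{Cn}$.

The polynomial $F$ is nonnegative on $\mathbb R$. An eigenvalue $\pm E\cosh s$ therefore satisfies $\cosh^2(ds)\le\mathrm e^{Cn}$, so $|s|\lesssim\eta$. Hence

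$$\|H\|\le E\,(1+C\eta^2). \tag{20}$$

### 3. Abundance of low-energy states

Let $0<\delta\le1$ and $d=\lceil A/\delta\rceil$, where $A\ge1$ is a constant fixed below. Assume that $\eta d$ is smaller than a sufficiently small constant. Define a polynomial of degree at most $4d$ by

$$F(2\cos\psi)=(2\cos\psi-2\cos\delta)\Big(\frac{\sin(d\psi/2)}{d\sin(\psi/2)}\Big)^8.$$

The last factor is the fourth power of a real polynomial in $2\cos\psi$, so $F\le0$ on $(-\infty,2\cos\delta]$. Also,

$$|F(2\cos\psi)|\lesssim\delta^2(1+d|\psi|)^{-6}\qquad\text{for }|\mathrm{Re}\,\psi|\le5,\ |\mathrm{Im}\,\psi|\le1/d. \tag{21}$$

Since $\oint F(2z/E)\,z'\,du=0$, we may replace the factor $u$ by $u-1$ in the formula for $a_0$. Next replace $z'(u)$ by $1-u^{-2}$, and then $\psi$ by $\varphi$. By (19), (21) and Cauchy's derivative estimate, the total error is at most

$$C\delta^2\int_{-\pi}^{\pi}\frac{\eta|\varphi|+\eta d\,\varphi^2}{(1+d|\varphi|)^6}\,d\varphi\lesssim\frac{\delta^2\eta}{d^2}.$$

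What remains is the semicircle average. Using $2\cos\varphi-2\cos\delta\ge c\delta^2-\varphi^2$, we get

$$\frac1\pi\int_{-\pi}^\pi F(2\cos\varphi)\sin^2\varphi\,d\varphi\ \ge\ \frac{c\delta^2}{d^3}-\frac C{d^5}\ \gtrsim\ \frac{\delta^2}{d^3},$$

once $A$ is fixed large enough.

For $1\le k\le4d$, (21) gives $|a_k|\lesssim\delta^2/d$, and the second case of (17) applies. Altogether,

$$\overline{\mathrm{Tr}}\,F(2H/E)\ge\frac{\delta^2}{d^3}\big(c-C\eta d-C(\eta d)^3\big)\gtrsim\frac{\delta^2}{d^3}.$$

Only eigenvalues above $E\cos\delta$ contribute positively. By (20) and (21), $F\lesssim\delta^2$ at each of them, so their fraction is at least $c/d^3$. Applying this to $-H$, we conclude that

$$2^{-n}\,\#\{\text{eigenvalues of }H\text{ below }-E\cos\delta\}\gtrsim\delta^3\qquad\text{for all }\delta\in[C\eta,1]. \tag{22}$$

### 4. Proofs of the main theorems

*Proof of Theorem II.2.* By (20) and (22), $\lambda_{\min}(H)=-E+O(\eta^2)$. The cumulant bounds give $E=2+\kappa_4+\kappa_6+O(\eta^2)$. From (1),

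$$W_2=\lambda^2-1,\qquad W_6=\lambda^6-5\lambda^4+6\lambda^2-1-\kappa_4(3\lambda^2-2)-\kappa_6.$$

Taking traces and using (4), we find

$$2+\kappa_4+\kappa_6=\overline{\mathrm{Tr}}H^6-5\,\overline{\mathrm{Tr}}H^4+7=:\hat E.$$

For large $c_3$, this yields $|\lambda_{\min}(H)+\hat E|\le\epsilon_*/100$. ∎

*Proof of Theorem II.1.* Let $\epsilon\in[\epsilon_*/8,1]$ and $\delta=\sqrt\epsilon$. For large $c_3$, (20) gives

$$(1-\epsilon)|\lambda_{\min}|\le(1-\epsilon/2)E\le E\cos\delta.$$

Part 1 now follows from (22), on this slightly larger range of $\epsilon$.

For part 2, let $\epsilon\ge\epsilon_*$ and note that $1\le|\lambda_{\min}|\le\|H\|\le3$. Compute $\hat E$ classically by multiplying Pauli strings. Run phase estimation on the maximally mixed state with energy precision $\epsilon/20$, and accept if the estimate is at most $-(1-\epsilon/4)\hat E$.

When the estimate is accurate, every eigenvalue at most $(1-\epsilon/8)\lambda_{\min}$ is accepted, and every accepted eigenvalue is at most $(1-\epsilon/3)\lambda_{\min}$. Make $O(\epsilon^{-3/2}\log(2/\epsilon))$ attempts and output the first accepted state. If none is accepted, output the maximally mixed state.

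By part 1, no attempt is accepted with probability at most $\epsilon/20$. Standard amplification of phase estimation makes the probability of any inaccurate estimate at most $\epsilon/20$. The output $\rho$ therefore satisfies

$$\mathrm{Tr}[\rho H]\le(1-\epsilon/3)\lambda_{\min}+6\cdot\frac{\epsilon}{10}\le(1-\epsilon)\lambda_{\min}.$$

Since $m\ge n$, each attempt takes $\mathrm{poly}(m,\epsilon^{-1})$ gates with standard Hamiltonian simulation [17]. ∎
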